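\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\textbf{Nonexistence of an analytic parametric likelihood for partial least squares regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether partial least squares (PLS) regression is the maximum likelihood estimator of some model, Gaussian or not.
We consider one objective variable, $p$ centered and unscaled explanatory variables, and $k<p$ components.
We treat finite-dimensional models for independent, identically distributed observations with positive real-analytic densities, mean-zero scores and analytic regression coefficients.
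Above an explicit sample size, we prove that for almost every sample no local maximum of the likelihood gives the PLS coefficient.
In the same range, a nondegenerate analytic M-estimator that determines the sample mean and the PLS coefficient needs at least $p(p+5)/2$ parameters, and this number is attained.
For Gaussian models we prove a quantitative result without smoothness assumptions.
There is a finite list of data sets such that every Gaussian maximum likelihood estimator, with constraints and penalties that do not depend on the observed objective variables, is at relative distance at least $1-\epsilon$ from PLS on one of them.
The same holds for limits of these estimators, and with the bound $(1-\epsilon)/\sqrt q$ for $q$ objective variables.
\end{abstract}

\section{Introduction}
Partial least squares (PLS) regression predicts objective variables from a few linear combinations of the explanatory variables.
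It is a standard tool for collinear data, and it is defined by an algorithm.
Principal component analysis and canonical correlation analysis were also first defined without a likelihood.
Both were later shown to be maximum likelihood estimators (MLEs) of Gaussian latent variable models~\cite{Tipping1999,Bach2005}.

A number of probabilistic formulations of PLS have been proposed~\cite{Gustafsson2001,Murphy2012,Zheng2016,Bouhaddani2018}.
Most recently, Arai~\cite{Arai2025} argued that a likelihood should serve as a common objective function for the many PLS algorithms.
That paper proves identifiability of a norm-constrained model with unique variances and derives a small-noise ``classical limit'' of its factor scores.
On real data, its predictions are close to those of classical PLS but not equal to them.

Discrepancies of this kind are known for particular models.
Eti\'evant and Viallon~\cite{Etievant2020} showed that the model of Ref.~\cite{Bouhaddani2018} forces the PLS directions to be principal components.
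Helland's model of relevant components and the envelope model have PLS as a consistent estimator, but their MLE is a different estimator~\cite{Helland1992,Cook2013}.
Helland~\cite{Helland2001} surveyed the evidence that PLS is not an optimal method.
These results leave open the possibility that another choice of constraints, latent structure or noise distribution gives PLS exactly, or at least in a limit.

In this paper, we exclude an exact likelihood for univariate PLS with $k<p$ components in all finite-dimensional analytic models, for sufficiently large samples.
We then allow arbitrary post-processing of an analytic M-estimator, and find the exact number of parameters needed to recover the PLS fit.
It is only two fewer than in the unrestricted Gaussian model, whatever the value of $k<p$.
Finally, we show that Gaussian models cannot reach PLS in a limit, for any number of objective variables.

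The closest methods come from the theory of elicitable functionals.
Convexity of the level sets of an M-estimator, and the use of the symmetry of its Hessian, go back to Osband~\cite{Osband1985,Fissler2016}.
Fissler and Hoga~\cite{Fissler2024} showed that certain two-stage risk measures solve estimating equations but minimize no loss.
Frongillo and Kash~\cite{Frongillo2021} studied the least number of parameters of a loss from which a functional can be computed, and Jia~\cite{Jia2026} determined this number for central moments and smooth losses.
The new ingredient here is an inequality for the derivative of PLS, combined with a continuation to indefinite covariance matrices.
To our knowledge, the three theorems below are new.

In Sec.~\ref{sec:summary}, we state the results.
In Sec.~\ref{sec:examples}, we check the mechanisms on examples that can be computed by hand.
Sec.~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

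\section{Statement of the result} \label{sec:summary}
Let $x\in\R^p$ be the explanatory variables, let $y\in\R$ be the objective variable, and put $z=(x,y)$.
A sample $Z=(z_1,\dots,z_n)$ has empirical distribution $P_n$ and mean $\bar z=(\bar x,\bar y)$.
With $\tilde z=(\tilde x,\tilde y)=z-\bar z$, we define
\begin{align}
S=\int\tilde x\tilde x^T\,dP_n,\qquad s=\int\tilde x\tilde y\,dP_n,\qquad \K_k=\spn\{s,Ss,\dots,S^{k-1}s\}.
\end{align}
The first $k$ PLS weight vectors span $\K_k$.
The PLS coefficient with $k$ components is the vector $\beta_k\in\K_k$ whose residual $r=s-S\beta_k$ is orthogonal to $\K_k$:
\begin{align}
\beta_k(s,S)=K(K^TSK)^{-1}K^Ts,\qquad K=[s,Ss,\dots,S^{k-1}s]. \label{eq:pls}
\end{align}
The NIPALS and SIMPLS algorithms both compute this vector~\cite{Helland1988,deJong1993}.
The case $k=p$ is ordinary least squares, so we always assume $1\le k<p$.

We call $(s,S)$, or the sample, \emph{nondegenerate} if $S\succ0$ and $\dim\K_{k+1}=k+1$.
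In that case $r\neq0$.
For $n>p$, almost every sample is nondegenerate.
``Almost every'' always refers to Lebesgue measure.
We will use the sample size
\begin{align}
n_0(p,d)=\frac{p(p+5)}{2}+\frac{d(d+5)}{2}+1.
\end{align}

\subsection{Maximum likelihood}
By an \emph{analytic family} we mean positive densities $f_\theta$ on $\R^{p+1}$, indexed by an open subset $\Theta$ of a Euclidean space, with three properties.
\begin{enumerate}
\item The function $\ell(\theta,z)=\log f_\theta(z)$ is real-analytic in $(\theta,z)$.
\item The score $\psi=\nabla_\theta\ell$ is integrable and has mean zero under $f_\theta$.
\item Second moments are finite, and the regression coefficient $\beta^{\mathrm{mod}}(\theta)=\mathrm{Cov}_\theta(x)^{-1}\mathrm{Cov}_\theta(x,y)$ is real-analytic.
\end{enumerate}
An \emph{analytic model of dimension at most $d$} is a countable union of analytic families, each of dimension at most $d$.
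We do not assume identifiability.

A semialgebraic set is a finite union of analytic cells~\cite{Bochnak1998}.
Hence every model of nonsingular Gaussian distributions defined by polynomial equations and inequalities is analytic.
This includes the norm-constrained model of Ref.~\cite{Arai2025}, and also the unconstrained model together with its improper solutions.
Finite Gaussian mixtures and Student models with finite variance are analytic as well.

\begin{theorem} \label{thm:ml}
Consider an analytic model of dimension at most $d$, and let $1\le k<p$ and $n>n_0(p,d)$.
For almost every sample, every local maximizer $\hat\theta$ of $\sum_i\log f_\theta(z_i)$ in any of the families of the model satisfies
\begin{align}
\beta^{\mathrm{mod}}(\hat\theta)\neq\beta_k(s,S).
\end{align}
In particular, this holds for every MLE.
\end{theorem}

The proof is given in Appendices~\ref{sec:curves} and~\ref{sec:proof_ml}.
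For Gaussian models, both estimators are functions of the sample mean and covariance alone.
Since these statistics have a positive density once $n\ge p+2$, the conclusion then holds for every $n\ge p+2$.

Unlike the earlier comparisons~\cite{Helland1992,Etievant2020}, the theorem does not depend on the form of the model.
It also does not ask the model to reproduce the PLS weights or the intercept.
The regression coefficient alone cannot be matched.

\subsection{Number of parameters}
One may ask for less, namely that PLS be some function of the fitted parameters.
Let $\ell(\theta,z)$ now be any real-analytic criterion on $\Theta\times\R^{p+1}$, with $\Theta\subset\R^d$ open.
It need not be a log-density.
A \emph{branch} of the M-estimator is an analytic map $\hat\theta$, defined on an open ball $U$ of nondegenerate samples, such that
\begin{align}
\int\psi(\hat\theta,z)\,dP_n=0,\qquad J\equiv-\int\nabla_\theta^2\ell(\hat\theta,z)\,dP_n\succ0. \label{eq:branch}
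\end{align}
By the implicit function theorem, every solution of Eq.~(\ref{eq:branch}) at a nondegenerate sample lies on a branch.
We say that $\hat\theta$ \emph{determines} a statistic if samples in $U$ with the same $\hat\theta$ have the same value of that statistic.

\begin{theorem} \label{thm:dim}
Let $n>n_0(p,d)$, and let $\hat\theta$ be a branch that determines $\bar z$.
\begin{enumerate}
\item[(a)] If $\hat\theta$ determines $\beta_k$, where $1\le k<p$, then $d\ge p(p+5)/2$.
Moreover, for almost every $Z\in U$, any sample of any size whose scores sum to zero at $\hat\theta(Z)$ has the same mean as $Z$, and its pair $(s,S)$ is proportional to that of $Z$.
\item[(b)] If $p\ge3$ and $\hat\theta$ determines $\K_1$ and $\K_2$, then $d\ge p(p+5)/2-2$.
\end{enumerate}
Both bounds are attained.
\end{theorem}

The proof is given in Appendix~\ref{sec:proof_dim}.
By part (a), an M-estimator that determines one PLS fit also determines ordinary least squares and the PLS fits with all other numbers of components.
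Part (b) concerns the latent variables: the first two weight directions already require nearly as many parameters.
The assumption on $\bar z$ can be removed by adding a parameter $\mu$ and the term $-|z-\mu|^2$ to $\ell$.
In (a) this gives $d\ge p(p+3)/2-1$ for $n>n_0(p,d+p+1)$.

The obstruction lies in the requirement of a maximum.
The estimating equations $\mu=\bar z$, $v_1=s$ and $v_{j+1}=Sv_j$ for $j\le k$ have $O(kp)$ unknowns and determine $\beta_k$.
Principal component regression, in contrast to PLS, is determined by an M-estimator with $O(kp)$ parameters: add squared-error criteria for the means of $y$ and $xy$ to the log-likelihood of Ref.~\cite{Tipping1999}.

\subsection{Classical limit}
Theorems~\ref{thm:ml} and~\ref{thm:dim} concern exact agreement.
For Gaussian models we can also exclude approximate agreement.
Let $y\in\R^q$, and write the data as a design matrix $X$ and an $n\times q$ matrix $Y$.
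A \emph{Gaussian estimator} is the component $\hat B$ of a maximizer, over $(\alpha,B,\Omega)$ with $\Omega\succ0$, of
\begin{align}
\sum_{i=1}^n\log\mathcal N(y_i\mid\alpha+B^Tx_i,\Omega^{-1})-\pi(\alpha,B,\Omega;X). \label{eq:gauss}
\end{align}
Here $\pi$ is an arbitrary function with values in $(-\infty,\infty]$, and the maximum is assumed finite.
The function $\pi$ absorbs constraints, priors, information criteria and the profiled likelihood of $X$.
Thus the MLE of any nonsingular joint Gaussian model is a Gaussian estimator.
So are ridge regression, the lasso and principal component regression with fixed tuning parameters.

Let $C$ be the $p\times q$ sample cross-covariance and $B^{\mathrm{PLS}}$ the PLS coefficient matrix.
We use only one property: if $C=se_j^T$, then $B^{\mathrm{PLS}}=\beta_k(s,S)e_j^T$.
Both NIPALS (PLS2) and SIMPLS have this property.

\begin{theorem} \label{thm:gauss}
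Let $1\le k<p$, $q\ge1$, $n\ge k+q+2$ and $0<\epsilon<1$.
There are a design $X$ and finitely many matrices $Y_1,\dots,Y_L$, with $B^{\mathrm{PLS}}(Y_i)\ne0$, such that every Gaussian estimator defined on these data sets satisfies
\begin{align}
\max_{i\le L}\frac{\|\hat B(Y_i)-B^{\mathrm{PLS}}(Y_i)\|}{\|B^{\mathrm{PLS}}(Y_i)\|}\ge\frac{1-\epsilon}{\sqrt q} \label{eq:gap}
\end{align}
in the operator norm.
The same bound holds for every pointwise limit of Gaussian estimators.
If $n\ge p+q+1$, then $X$ can be taken of full column rank.
\end{theorem}

The proof is given in Appendix~\ref{sec:proof_gauss}.
For $q=1$ the constant is optimal, because the estimator $\hat B=0$ has relative error one.
In this worst-case sense, no Gaussian model imitates PLS better than the model without regression.
The theorem allows $n<p$, and its designs are strongly collinear.
It applies in particular to any limit of the fitted regression under the classical limit of Ref.~\cite{Arai2025}.

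\section{Validation on examples} \label{sec:examples}
In this section we take $p=2$ and $k=q=1$, so that $\beta_1=s\,|s|^2/(s^TSs)$.
The examples illustrate the proofs and are not used in them.

\subsection{The derivative of PLS along a segment}
Consider the moments
\begin{align}
s_t=\begin{bmatrix}1\\0\end{bmatrix},\qquad S_t=\begin{bmatrix}1&1-t\\1-t&2\end{bmatrix}.
\end{align}
The PLS coefficient is $(1,0)^T$ for all $t$, and at $t=1$ it equals the least squares coefficient.
Suppose that the data have the moments at $t=0$ and that the fitted distribution has those at $t=1$.
Mixing the data with the fitted distribution preserves the likelihood equations.
The observed information of the mixture is a symmetric matrix $J+tJ'$ with $J\succ0$.
Its inverse is bounded as $t\to\infty$, and hence so is the continuation in $t$ of the derivative of the MLE with respect to the data.
However, the derivative of the first coordinate of $\beta_1$ with respect to the second coordinate of $s$ is $2(t-1)$, which is unbounded.
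Appendix~\ref{sec:curves} shows that a conflict of this kind occurs for all $k<p$ and all possible fitted moments.

\subsection{Two data sets that no Gaussian model fits}
Fix a centered design with $S=\diag(1,46)$, and let $S_{yy}$ be the variance of the centered objective variable.
We compare the following two data sets.
\begin{center}
\begin{tabular}{c|ccc}
\hline
 & $s$ & $S_{yy}$ & $\beta_1$\\
\hline
first & $(1,0)$ & $3$ & $(1,0)$\\
second & $(2,1)$ & $4.3$ & $(0.2,0.1)$\\
\hline
\end{tabular}
\end{center}
At fixed parameters, passing from the first to the second changes the criterion~(\ref{eq:gauss}) by
\begin{align}
\frac n2\,\Omega\,\{2B^T(1,1)^T-1.3\}.
\end{align}
The braces equal $0.7$ at the first PLS coefficient and $-0.7$ at the second.
If a Gaussian estimator were close to PLS on both, each data set would have a strictly larger maximum than the other.
Therefore every Gaussian estimator misses one of the two PLS coefficients by at least $0.35/\sqrt2>0.24$.

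\section{Conclusion} \label{sec:conclusion}
We showed that univariate PLS with $k<p$ components is not the MLE of any finite-dimensional analytic model, for almost every sufficiently large sample.
We also showed that a nondegenerate analytic M-estimator from which the PLS fit can be computed must retain $(s,S)$ up to scale, and that PLS is not a limit of Gaussian estimators.
Probabilistic PLS models should therefore be regarded as regression methods in their own right.
Our results do not rank their predictive accuracy against that of PLS, and they do not exclude derivations of PLS by a sequence of separate optimizations.

Theorems~\ref{thm:ml} and~\ref{thm:dim} do not cover several objective variables, data-dependent scaling of the explanatory variables, or nonanalytic and infinite-dimensional models.
We also leave open whether PLS can be asymptotically equivalent to an MLE under the model.

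\appendix

\section{Proof of the rigidity of PLS along curves} \label{sec:curves}
In this appendix we regard Eq.~(\ref{eq:pls}) as a rational map of a vector $s$ and a symmetric, possibly indefinite, matrix $S$.
We write $D$ for its derivative, with the norm $|\dot s|+\|\dot S\|$ on perturbations.

\begin{proposition} \label{prop:curve}
Let $(s,S)$ be nondegenerate, and let
\begin{align}
s_t=s+t\delta-t^2m_y m,\qquad S_t=S+t\Delta-t^2mm^T, \label{eq:curve}
\end{align}
where $\delta,m\in\R^p$, $m_y\in\R$ and $\Delta$ is symmetric.
Suppose that for all small $t$ the vector $\beta_k(s_t,S_t)=\beta$ is constant, and that the derivative at $(s_t,S_t)$ is a finite sum
\begin{align}
D_t=\sum_i\frac{\Gamma_i}{1+\gamma_it} \label{eq:poles}
\end{align}
with constant linear maps $\Gamma_i$ and real $\gamma_i$.
Put $r_t=s_t-S_t\beta$.
\begin{enumerate}
\item[(a)] If $S_t\succ0$ for all $t\in[0,1]$, then $r_1\ne0$.
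\item[(b)] If $m=0$, then $\delta=\lambda s$ and $s^T\Delta s=\lambda s^TSs$ for some $\lambda\in\R$.
\end{enumerate}
\end{proposition}

We first bound the residual in terms of the derivative.
Whenever $\dim\K_{k+1}=k+1$, orthonormalizing $s,Ss,\dots,S^ks$ gives the Lanczos vectors $w_1,\dots,w_{k+1}$.
With $w_0=0$, they satisfy
\begin{align}
s=b_1w_1,\qquad Sw_j=b_jw_{j-1}+a_jw_j+b_{j+1}w_{j+1}\quad(j\le k),\qquad b_j>0.
\end{align}
Let $T=(w_i^TSw_j)_{i,j\le k}$, a tridiagonal matrix.
If $T$ is invertible, then $\beta=\beta_k(s,S)=\sum_jc_jw_j$, where $Tc=b_1e_1$.

\begin{lemma} \label{lem:ineq}
If $\dim\K_{k+1}=k+1$ and $T$ is invertible, then for every $j\le k$,
\begin{align}
2|r|^2\le(1+|\beta|)^2\,b_j\,|Sw_j|\,(1+b_j\|D\|). \label{eq:ineq}
\end{align}
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
Let $E=\spn\{w_1,\dots,w_{j-1}\}$ and $E'=\spn\{w_j,\dots,w_k\}$.
Let $M$ be the compression of $S$ to $E^\perp$, and put $u=Mw_j$, so that $|u|\le|Sw_j|$.
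We perturb $(s,S)$ by $\varepsilon(\dot s,\dot S)$, where
\begin{align}
(\dot s,\dot S)=(u,0)\quad\text{if }j=1,\qquad(\dot s,\dot S)=(0,\,uw_{j-1}^T+w_{j-1}u^T)\quad\text{if }j\ge2.
\end{align}
The perturbation leaves $E$ and $M$ unchanged.
It replaces the vector $b_jw_j$, which generates the remaining Krylov directions under $M$, by $b_jw_j+\varepsilon Mw_j$.
The perturbed Krylov space is therefore
\begin{align}
E\oplus(I+\varepsilon M/b_j)E'. \label{eq:perturbed}
\end{align}

Let $\beta'$ be the projection of $\beta$ on $E'$.
Since $SE\subset\K_k$, the vector
\begin{align}
g\equiv S\beta'+r=s-S(\beta-\beta')
\end{align}
lies in $\K_k$.
It follows that $r^TM\beta'=r^TS\beta'=-|r|^2$.
For $j=1$ we have $g=b_1w_1$.
For $j\ge2$, the two expressions for $g$ give $g=b_j(c_jw_{j-1}-c_{j-1}w_j)$.

The perturbed coefficient lies in the space~(\ref{eq:perturbed}), so $\dot\beta\in\K_k+M\beta'/b_j$.
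The perturbed residual is orthogonal to $(I+\varepsilon M/b_j)\beta'$.
These two facts give
\begin{align}
r^T\dot\beta=-|r|^2/b_j,\qquad\dot r^T\beta'=|r|^2/b_j.
\end{align}
Substituting $\dot r=\dot s-\dot S\beta-S\dot\beta$ and $S\beta'=g-r$, we obtain
\begin{align}
2|r|^2/b_j=\beta'^T(\dot s-\dot S\beta)-g^T\dot\beta.
\end{align}
The perturbation has norm $|u|$, and $|g|\le b_j(1+|\beta|)$.
This proves Eq.~(\ref{eq:ineq}).
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:curve}:}]
Both hypotheses are identities between rational functions of $t$.
Hence they hold, and Lemma~\ref{lem:ineq} applies, for all but finitely many real $t$.
By the Gram--Schmidt formulas, $a_j$, $b_j^2$ and $w_jw_j^T$ are rational in $t$.
They are bounded on bounded intervals, so $T=T_t$ extends continuously to the whole real line.
By continuity, $T_t\succ0$ whenever $S_t\succ0$.
We will use that a nonnegative real rational function has even order at every real point and at infinity.

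\emph{Step 1. If $T_{t_0}$ is singular, then $r_{t_0}=0$.}
Cramer's rule gives $c_k\det T=\pm b_1\cdots b_k$, and $|c_k|\le|\beta|$.
Thus some $b_j$ with $j\le k$ vanishes at $t_0$.
Since $b_j^2$ has even order there, $b_j=O(|t-t_0|)$.
By Eq.~(\ref{eq:poles}), $b_j\|D_t\|$ is bounded near $t_0$.
The right side of Eq.~(\ref{eq:ineq}) therefore tends to zero.

\emph{Step 2. If $T_t\succ0$ on a half-line, then $S_tw_j=O(|t|)$ for $j\le k$, and $r_t=O(|t|)$, as $t\to\pm\infty$.}
On the half-line,
\begin{align}
0<a_j=w_j^T(S+t\Delta)w_j-t^2(m^Tw_j)^2,
\end{align}
so $(m^Tw_j)^2=O(1/|t|)$.
Its order at infinity is even, so it is $O(t^{-2})$ in both directions.
This gives $S_tw_j=O(|t|)$, and hence $S_t\beta=O(|t|)$.
Finally, $-r_t$ is the projection of $S_t\beta$ on $\K_k^\perp$.

\emph{Step 3. If $T_t\succ0$ for all real $t$, then $s_t$, $s^TS_ts$ and $r_t$ are constant.}
Each $a_j$ is positive and $O(|t|)$, so it is bounded.
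A positive definite matrix with bounded diagonal is bounded, so $T_t$ is bounded.
Hence $|s_t|=b_1=|T_tc|$ is bounded, and the polynomial $s_t$ is constant.
Then $s^TS_ts=a_1|s|^2$ is a bounded polynomial, so it is constant too.
By Eq.~(\ref{eq:poles}), $D_t$ is bounded at infinity.
Eq.~(\ref{eq:ineq}) with $j=1$ now gives $|r_t|^2=O(|t|)$, so the polynomial $r_t$ is constant.

To prove (a), suppose that $r_1=0$.
The polynomial $r_t$ has degree at most two and $r_0\ne0$, so it has at most one other real zero.
We have $T_t\succ0$ on $[0,1]$.
By Step 1, this persists on at least one half-line.
By Step 2, $r_t$ has degree at most one, so $t=1$ is its only zero.
Step 1 then gives $T_t\succ0$ for all $t$.
By Step 3, $r_t$ is constant, which is a contradiction.

To prove (b), choose $\lambda$ so that $\delta-\Delta\beta-\lambda r_0$ is orthogonal to $r_0$.
Consider the line through $(s,S)$ with direction $(\delta-\lambda s,\Delta-\lambda S)$.
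Its point with parameter $t$ is $(1-\lambda t)(s_{t'},S_{t'})$, where $t'=t/(1-\lambda t)$.
Since $\beta_k$ is homogeneous of degree zero, this line satisfies the hypotheses with $\gamma_i-\lambda$ in place of $\gamma_i$.
Its residual never vanishes, by the choice of $\lambda$.
Steps 1 and 3 give $\delta-\lambda s=0$ and $s^T(\Delta-\lambda S)s=0$.
\end{proof}

\section{Proof of the nonexistence of a likelihood} \label{sec:proof_ml}
In this appendix we prove Theorem~\ref{thm:ml}.
The first two lemmas hold for any analytic criterion $\ell$.
They show that changes of weights on arbitrary points can be imitated by moving the $n$ sample points.

We collect the distinct entries of the relevant statistics in the vector
\begin{align}
\Upsilon(\theta,z)=(z,\;xy,\;xx^T,\;\psi(\theta,z),\;\nabla_\theta^2\ell(\theta,z))\in\R^N,\qquad N+d=n_0(p,d).
\end{align}
Let $V_\theta$ be the span of all differences $\Upsilon(\theta,z)-\Upsilon(\theta,z')$.
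For fixed $\theta$, the map $Z\mapsto\bar\Upsilon(\theta,Z)=\int\Upsilon\,dP_n$ takes values in a translate of $V_\theta$.
We say that $Z$ is \emph{full at $\theta$} if the derivative of this map at $Z$ has image $V_\theta$.
The next proof is a dimension count of the kind used by Sontag~\cite{Sontag2002}.

\begin{lemma} \label{lem:full}
Let $n>n_0(p,d)$.
Almost every sample is full at every $\theta$.
For a branch $\hat\theta$ on $U$, there is an open subset of full measure in $U$ on which $Z$ is full at $\hat\theta(Z)$ and the derivative of $\hat\theta$ has constant rank.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
If $Z$ is not full at $\theta$, there is $v\in\R^N$ such that $g=v^T\Upsilon(\theta,\cdot)$ is nonconstant and $\nabla g(z_i)=0$ for all $i$.
By analyticity, for each $i$ there is a multi-index $\kappa_i$ with $\partial^{\kappa_i}g(z_i)=0$ and $\nabla\partial^{\kappa_i}g(z_i)\ne0$.
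For fixed multi-indices, these conditions define a submanifold of codimension $n$ in the space of $(\theta,v,Z)$.
Since $n>d+N$, its projection to the space of samples is a null set.
There are countably many choices of multi-indices, which proves the first claim.

For a branch, let $\rho$ be the maximal rank on $U$ of $\partial_Z\bar\Upsilon(\theta,Z)$ evaluated at $\theta=\hat\theta(Z)$.
By analyticity, it is attained on an open set of full measure.
The first claim gives $\dim V_{\hat\theta(Z)}\le\rho$ almost everywhere, and lower semicontinuity extends this to all of $U$.
So $Z$ is full at $\hat\theta(Z)$ on that open set.
We intersect it with the set where the derivative of $\hat\theta$ has maximal rank.
\end{proof}

We call the samples in this open set \emph{regular}.
By the constant rank theorem, $\hat\theta$ maps a neighborhood of a regular sample onto an analytic submanifold $\Theta'$ and has an analytic local section.
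An analytic statistic determined by $\hat\theta$ is therefore an analytic function on $\Theta'$.

\begin{lemma} \label{lem:link}
Let $Z$ be regular and $\theta=\hat\theta(Z)$.
Let $\nu$ be a finitely supported signed measure of total mass zero with $\int\psi(\theta,z)\,d\nu=0$, and put
\begin{align}
(m,m_y)=\int\tilde z\,d\nu,\qquad\delta=\int\tilde x\tilde y\,d\nu,\qquad\Delta=\int\tilde x\tilde x^T\,d\nu.
\end{align}
For all small $t$ there is a sample $Z_t\in U$ with $\hat\theta(Z_t)=\theta$, mean $\bar z+t(m,m_y)$, and moments given by Eq.~(\ref{eq:curve}).
If $\hat\theta$ determines $\beta_k$, this curve satisfies the hypotheses of Proposition~\ref{prop:curve}.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
The vector $\int\Upsilon\,d\nu$ lies in $V_\theta$.
Since $Z$ is full at $\theta$, there are samples $Z_t\to Z$, also full at $\theta$, with
\begin{align}
\bar\Upsilon(\theta,Z_t)=\bar\Upsilon(\theta,Z)+t\int\Upsilon\,d\nu.
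\end{align}
They have the stated moments.
Their scores sum to zero at $\theta$, so $\hat\theta(Z_t)=\theta$ by local uniqueness.
Their observed information is $J+tJ'$, where $J'=-\int\nabla_\theta^2\ell\,d\nu$ is symmetric.

Suppose that $\hat\theta$ determines $\beta_k$.
Then $\beta_k(s_t,S_t)$ is constant.
Let $G$ be the derivative at $\theta$ of $\beta_k$ as a function on $\Theta'$, extended linearly to $\R^d$.
Given $(\dot s,\dot S)$, choose a finitely supported measure $\xi$ of mass zero, depending linearly on $(\dot s,\dot S)$, with
\begin{align}
\int z\,d\xi=0,\qquad\int xy\,d\xi=\dot s,\qquad\int xx^T\,d\xi=\dot S.
\end{align}
This is possible because distinct monomials are linearly independent.
Move $Z_t$ so that $\bar\Upsilon(\theta,\cdot)$ changes at the rate $\int\Upsilon\,d\xi$.
The centered moments then change at the rate $(\dot s,\dot S)$.
Differentiating the estimating equation gives
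\begin{align}
D_t(\dot s,\dot S)=G\,(J+tJ')^{-1}\int\psi(\theta,z)\,d\xi.
\end{align}
Since $J\succ0$ and $J'$ is symmetric, they can be diagonalized simultaneously by a real congruence.
Hence $(J+tJ')^{-1}=\sum_iv_iv_i^T/(1+\gamma_it)$ with real $\gamma_i$, which gives Eq.~(\ref{eq:poles}).
\end{proof}

The next lemma removes nonidentifiability and degenerate maxima.

\begin{lemma} \label{lem:reduce}
Given an analytic model of dimension at most $d$ and $n>n_0(p,d)$, there are countably many analytic families of dimension at most $d$, and countably many branches of their likelihoods, with the following property.
For almost every sample, the density at any local maximizer of the original likelihood is the density selected by one of these branches.
\end{lemma}
\begin{proof}[\textbf{\upshape Proof:}]
We first reduce to families whose score components are linearly independent functions of $z$ at every $\theta$.
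We use induction on the dimension, the case of dimension zero being trivial, and we may take $\Theta$ connected.
Let $\rho$ be the maximal dimension of the span of the score components.
Choose points $z^1,\dots,z^\rho$ such that $F=(\ell(\cdot,z^i))_{i\le\rho}$ has rank $\rho$ somewhere.
Then $F$ has rank $\rho$ outside the zero set of a nonzero analytic function.

Outside that set, every gradient $\psi(\theta,z)$ is a combination of the gradients of the components of $F$.
In local coordinates whose first $\rho$ entries are $F$, the density thus depends only on those entries.
Fixing the other coordinates gives an analytic family with independent scores, and local maximizers correspond to local maximizers.
The zero set is covered by countably many analytic hypersurfaces, namely the sets where a derivative of the analytic function vanishes and has nonzero gradient.
A local maximizer remains one on a hypersurface through it, so induction applies.

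Now consider a family with independent scores.
At a root $\theta$ of the likelihood equations, a constant combination of the scores is zero, and hence trivial.
Thus the differences $\psi(\theta,z)-\psi(\theta,z')$ span the whole parameter space.
By Lemma~\ref{lem:full}, for almost every $Z$ the derivative of $\int\psi\,dP_n$ with respect to $Z$ is onto at every root.
The pairs $(\theta,Z)$ that are roots with this property form a manifold.
The critical points of its projection to $Z$ are those where $J$ is singular.
By Sard's theorem, for almost every sample all roots have invertible $J$, so all local maximizers have $J\succ0$.
At nondegenerate samples, such pairs are covered by the graphs of countably many branches.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:ml}:}]
Suppose that the theorem fails.
By Lemma~\ref{lem:reduce}, some branch satisfies $\beta^{\mathrm{mod}}(\hat\theta)=\beta_k$ on a subset of its ball $U$ that is not null.
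Both sides are analytic, so the equality holds on all of $U$, and $\hat\theta$ determines $\beta_k$.

Take a regular sample, put $\theta=\hat\theta(Z)$, and let $P_\theta$ be the fitted distribution.
The score has mean zero under both $P_\theta$ and $P_n$.
The integral of $(z,xy,xx^T,\psi)$ against $P_\theta-P_n$ lies in the span of the differences of this vector function.
It therefore equals the integral against some finitely supported measure $\nu$ of mass zero.
Lemma~\ref{lem:link} applies to this $\nu$.

For $t\in[0,1]$, the pair $(s_t,S_t)$ consists of the centered moments of $(1-t)P_n+tP_\theta$, so $S_t\succ0$.
At $t=1$,
\begin{align}
r_1=\mathrm{Cov}_\theta(x,y)-\mathrm{Cov}_\theta(x)\,\beta^{\mathrm{mod}}(\theta)=0.
\end{align}
This contradicts Proposition~\ref{prop:curve}(a).
\end{proof}

\section{Proof of the bounds on the number of parameters} \label{sec:proof_dim}
In this appendix we prove Theorem~\ref{thm:dim}.
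We work near a regular sample and fix an analytic section $\theta\mapsto Z(\theta)$ of $\hat\theta$ through it.
Then $\bar z$, $s$, $S$ and $w=s/|s|$ are analytic functions on $\Theta'$.

Let $\mathcal F_\theta$ be the span of the score components, regarded as functions of $z$.
Its dimension is at most $d$, and all its elements have sample mean zero.
Let $\mathcal A_\theta$ be the space of symmetric matrices $A$ such that
\begin{align}
\tilde x^TA\tilde x+\alpha^T\tilde x\tilde y\in\mathcal F_\theta\quad\text{for some }\alpha\in\R^p.
\end{align}
Linear relations among finitely many analytic families of functions have locally constant dimension outside a proper analytic subset.
After discarding a null set of samples, we may therefore assume that $\mathcal A_\theta$ has an analytic basis near the given point, with analytic choices of $\alpha$.

\emph{Step 1. Functions contained in $\mathcal F_\theta$.}
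By linear duality, a function with sample mean zero lies in $\mathcal F_\theta$ if it is annihilated by every measure $\nu$ of Lemma~\ref{lem:link}.
Since $\hat\theta$ determines $\bar z$, every such $\nu$ has $(m,m_y)=0$.
In case (a), Proposition~\ref{prop:curve}(b) gives $\delta=\lambda s$ and $s^T\Delta s=\lambda s^TSs$.
In case (b), the constancy of $\K_1$ and $\K_2$ along $Z_t$ gives $\delta\in\K_1$ and $\Delta s\in\K_2$.
In both cases, $\mathcal F_\theta$ therefore contains the coordinates of $\tilde z$ and the functions
\begin{align}
F_u=u^T\tilde x\tilde y,\qquad u\perp w.
\end{align}
These account for $2p$ dimensions, so
\begin{align}
d\ge2p+\dim\mathcal A_\theta. \label{eq:count}
\end{align}
In case (a), $\mathcal F_\theta$ also contains $(s^T\tilde x)^2-(w^TSw)\,s^T\tilde x\tilde y$, so $ww^T\in\mathcal A_\theta$.
In case (b), it contains $(e^T\tilde x)(w^T\tilde x)$ for every $e\perp\K_2$, so $ew^T+we^T\in\mathcal A_\theta$.

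\emph{Step 2. Flows that preserve $\mathcal A_\theta$.}
By fullness, the tangent space of $\Theta'$ at $\theta$ is $J^{-1}\spn_z\{\psi(\theta,z)\}$.
The map $v\mapsto v^T\psi$ is injective on this space, because $v^T\psi\equiv0$ implies $v^TJv=0$.
By comparing dimensions, it is a bijection onto $\mathcal F_\theta$.
Thus every analytic section of $\mathcal F$ is the derivative $\mathcal Y\ell$ along a unique analytic vector field $\mathcal Y$ on $\Theta'$.

For a fixed vector $e$, let $u(\theta)$ be its projection on $w(\theta)^\perp$, and define $\mathcal X_e$ by $\mathcal X_e\ell=F_u$.
Let $A(\theta)$ be an analytic section of $\mathcal A$, and write
\begin{align}
Q=\tilde x^TA\tilde x+\alpha^T\tilde x\tilde y=\mathcal Y\ell.
\end{align}
The Lie bracket is again a vector field, so
\begin{align}
\mathcal X_eQ-\mathcal YF_u=[\mathcal X_e,\mathcal Y]\,\ell\in\mathcal F_\theta.
\end{align}
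The left side is the sum of $\tilde x^T(\mathcal X_eA)\tilde x$, a term $\alpha'^T\tilde x\tilde y$, and a linear function of $\tilde z$.
The last of these lies in $\mathcal F_\theta$, so $\mathcal X_eA\in\mathcal A_\theta$.
Along an integral curve of $\mathcal X_e$, a basis of $\mathcal A$ therefore solves a linear differential equation.
Its span $\mathcal A_\theta$ is constant along the curve.

\emph{Step 3. The flows move $w$ in every direction.}
Fix $\theta_0$, and take $e,e'\perp w(\theta_0)$.
Average the identity $F_{e'}=\mathcal X_{e'}^T\psi$, frozen at $\theta_0$, over the sample $Z(\theta)$.
To first order in $\theta-\theta_0$, the left side gives $e'^Ts(\theta)$.
By the estimating equation, the right side gives $\mathcal X_{e'}^TJ(\theta-\theta_0)$.
Hence, at $\theta_0$,
\begin{align}
e'^T(\mathcal X_es)=\mathcal X_{e'}^TJ\mathcal X_e.
\end{align}
This form is positive definite on $w^\perp$, so $e\mapsto\mathcal X_ew$ is invertible on $w^\perp$.
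By the inverse function theorem, the time-one flows of the fields $\mathcal X_e$ reach every unit vector $w$ near $w(\theta_0)$.
At all the points reached, $\mathcal A_\theta=\mathcal A_{\theta_0}$.

\emph{Step 4. Part (a).}
The space $\mathcal A_{\theta_0}$ contains $ww^T$ for an open set of directions $w$, so it contains all symmetric matrices.
Eq.~(\ref{eq:count}) gives $d\ge2p+p(p+1)/2=p(p+5)/2$.
Together with the functions $F_u$, this shows that $\mathcal F_{\theta_0}$ contains every function $\tilde x^TA\tilde x+\alpha^T\tilde x\tilde y$ with $\tr(AS)+\alpha^Ts=0$.
It also contains the coordinates of $\tilde z$.
Any sample whose scores sum to zero at $\theta_0$ annihilates all these functions.
It therefore has the same mean, and its pair $(s,S)$ is proportional to the given one.

\emph{Step 5. Part (b).}
Let $\Delta_1,\Delta_2$ be symmetric matrices orthogonal to $\mathcal A_{\theta_0}$ in the trace inner product.
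At every point reached in Step 3, Step 1 shows that $w$, $\Delta_1w$ and $\Delta_2w$ lie in the plane $\K_2$.
These three vectors are thus linearly dependent for an open set of $w$, and hence for all $w$.

We claim that $I,\Delta_1,\Delta_2$ are linearly dependent.
We may assume that $\Delta_1=\diag(\tau_1,\dots,\tau_p)$ is not scalar.
If $\tau_i\ne\tau_j$, the choices $w=e_i\pm e_j$ show that $\Delta_2$ preserves $\spn\{e_i,e_j\}$.
Since $p\ge3$, for any $i\ne l$ there is a third index $j$ with $\tau_j\ne\tau_i$ or $\tau_j\ne\tau_l$.
By symmetry of $\Delta_2$, its $(i,l)$ entry vanishes.
So $\Delta_2$ is diagonal, and the choice $w=(1,\dots,1)^T$ proves the claim.
It follows that $\mathcal A_{\theta_0}$ has codimension at most two.
Eq.~(\ref{eq:count}) gives $d\ge p(p+5)/2-2$.

\emph{Step 6. Attainment.}
Consider the criterion
\begin{align}
\ell=\alpha^T(x-\mu_x)(y-\mu_y)+(x-\mu_x)^TA(x-\mu_x)-3|z-\mu|^2.
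\end{align}
If $|\alpha|,\|A\|_F\le1$, its sample mean is, up to a constant, $\alpha^Ts+\tr(AS)$ plus a negative definite quadratic form in $\mu-\bar z$.
For (a), restrict $(\alpha,A)$ to the sphere $|\alpha|^2+\|A\|_F^2=1$.
The maximizer has $\mu=\bar z$ and $(\alpha,A)\propto(s,S)$, which determines $\beta_k$.
For (b), impose $|\alpha|=\|A\|_F=1$ and $\tr A=0$.
The maximizer has $\mu=\bar z$, $\alpha\propto s$ and $A\propto S-(\tr S/p)I$, which determines $\K_1$ and $\K_2$.
In local analytic coordinates on the spheres, both maxima satisfy Eq.~(\ref{eq:branch}), and the numbers of parameters equal the two bounds.
This completes the proof of Theorem~\ref{thm:dim}.

\section{Proof of the bound for Gaussian estimators} \label{sec:proof_gauss}
In this appendix we prove Theorem~\ref{thm:gauss}.
We construct a closed path on which the line integral of $\beta_k$ is nearly as large as possible.
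We then use a cycle argument of the type familiar from revealed preference theory~\cite{Houthakker1950}.

\emph{Step 1. Reduction to one component.}
Take a centered design with
\begin{align}
S=\diag(\Lambda,2\Lambda,\dots,(k-1)\Lambda,\;1,\;\kappa,\;0,\dots,0).
\end{align}
If $n\ge p+q+1$, the zeros may be replaced by ones.
For $v\in\R^2\setminus\{0\}$, let $s(v)=(1,\dots,1,v,0,\dots,0)$, with $k-1$ leading ones.
As $\Lambda\to\infty$,
\begin{align}
\beta_k(s(v),S)\to(0,\beta^*(v),0),\qquad\beta^*(v)=\frac{|v|^2}{v_1^2+\kappa v_2^2}\,v. \label{eq:limit}
\end{align}
To see this, let $g_0,\dots,g_{k-1}$ be the Lagrange polynomials for the nodes $0,\Lambda,\dots,(k-1)\Lambda$.
The vectors $g_i(S)s$ form a basis of $\K_k$.
We have $g_0(S)s=(0,v,0)+O(1/\Lambda)$ and $g_i(S)s=e_i+O(1/\Lambda)$ for $i\ge1$, with errors only in the two coordinates of $v$.
In this basis, the Gram matrix with respect to $S$ is
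\begin{align}
\diag(v_1^2+\kappa v_2^2,\,\Lambda,\dots,(k-1)\Lambda)+O(1/\Lambda).
\end{align}
The inner products of the basis vectors with $s$ tend to $(|v|^2,1,\dots,1)$.
This proves Eq.~(\ref{eq:limit}).

\emph{Step 2. The closed path.}
Let $v$ run counterclockwise around the boundary of $\{v_1,v_2\ge0,\ \rho\le|v|\le1\}$, starting at $(\rho,0)$.
Direct integration gives
\begin{align}
\oint\beta^{*T}dv&=\frac{1-\rho^2}{2}\Bigl(1-\frac1\kappa\Bigr),\\
\oint|\beta^*|\,|dv|&=\frac{1-\rho^2}{2}\Bigl(1+\frac1\kappa\Bigr)+\frac{\pi(1+\rho^2)}{2\sqrt\kappa}.
\end{align}
Both tend to $1/2$ as $\kappa\to\infty$ and $\rho\to0$.
Choose $\kappa$ large, then $\rho$ small, then a fine subdivision of the path, and finally $\Lambda$ large.
We obtain points $s^0,s^1,\dots,s^h=s^0$, with nonzero PLS coefficients $\beta^i=\beta_k(s^i,S)$ and increments $\delta^i=s^{i+1}-s^i$, such that
\begin{align}
\sigma\equiv\sum_{i<h}(\beta^i)^T\delta^i-(1-\epsilon)\sum_{i<h}|\beta^i|\,|\delta^i|-3q\,|\beta^0|\,|s^0|>0. \label{eq:margin}
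\end{align}
Indeed, the first two terms together approach $\epsilon/2$, while the limit of $|\beta^0||s^0|$ as $\Lambda\to\infty$ is at most $\rho\sqrt k$.

\emph{Step 3. The data sets.}
Put $\eta=(1-\epsilon)/\sqrt q$.
We define a list of centered data sets through the cross-covariance $C$ and the covariance $S_{yy}$ of the objective variables.
For each $j=1,\dots,q$ in turn, let $C$ run through $s^0e_j^T,\dots,s^he_j^T$.
At the step from $s^i$ to $s^{i+1}$, change $S_{yy}$ by
\begin{align}
2(\beta^i)^T\delta^i\,e_je_j^T-\eta\,|\beta^i|\,|\delta^i|\bigl(\sqrt q\,e_je_j^T+I/\sqrt q\bigr). \label{eq:step}
\end{align}
After each round, move $C$ to $s^0e_{j+1}^T$, where $e_{q+1}=e_1$, and change $S_{yy}$ by $-6|\beta^0||s^0|I$.
The last data set has the same $C$ as the first.
Summing the increments shows that its $S_{yy}$ is larger by $2\sigma I$.

Choose the initial $S_{yy}$ so large that $S_{yy}-C^TS^+C\succ0$ throughout, where $S^+$ is the pseudoinverse.
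Each pair $(C,S_{yy})$ is then realized by $Y=XS^+C+R$, with the columns of $R$ orthogonal to the constant vector and to the columns of $X$.
This is possible because $n\ge\operatorname{rank}X+q+1$.

\emph{Step 4. The contradiction.}
On these data sets, the criterion~(\ref{eq:gauss}) equals
\begin{align}
\frac n2\tr\bigl\{\Omega\,(B^TC+C^TB-S_{yy})\bigr\}
\end{align}
plus a function of the parameters and $X$ alone.
Suppose that a Gaussian estimator has relative error less than $\eta$ on every data set in the list.
Let $\hat B$ be its value on one of them, and let $(\Delta C,\Delta S_{yy})$ be the step to the next.
We claim that
\begin{align}
\hat B^T\Delta C+\Delta C^T\hat B-\Delta S_{yy}\succeq0. \label{eq:monotone}
\end{align}
Within a round, $\Delta C=\delta^ie_j^T$.
The vector $g=(\hat B-\beta^ie_j^T)^T\delta^i$ has norm at most $\eta|\beta^i||\delta^i|$.
For every $a\in\R^q$,
\begin{align}
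2|g^Ta|\,|a_j|\le|g|\bigl(\sqrt q\,a_j^2+|a|^2/\sqrt q\bigr),
\end{align}
so Eq.~(\ref{eq:monotone}) follows from Eq.~(\ref{eq:step}).
Between rounds, it follows from $\|\hat B\|\le2|\beta^0|$ and $\|\Delta C\|\le\sqrt2\,|s^0|$.

By Eq.~(\ref{eq:monotone}), the maximizer for each data set has at least the same criterion value on the next one.
The maximum is therefore nondecreasing along the list.
However, the maximizer for the last data set has a value on the first that is larger by $n\sigma\tr\Omega>0$.
This contradiction proves Eq.~(\ref{eq:gap}).
The list is finite and does not depend on the estimator, so the bound passes to pointwise limits.
This completes the proof of Theorem~\ref{thm:gauss}.

\end{document}
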